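# A Truncated Newton Method with the Complexity of Third-Order Methods, and the Limits of Extra Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated Newton algorithm is defined for finding a point where the gradient of a nonconvex function, bounded below, has norm at most $\varepsilon$. If the Hessian is bounded and the third derivative is Lipschitz continuous, the algorithm needs $O(\varepsilon^{-4/3})$ iterations and $O(\varepsilon^{-5/3})$ Hessian-vector products in exact arithmetic, independently of the dimension. The first bound is the optimal rate of third-order methods, but the algorithm uses no third derivative and no Lipschitz constant. We also show that, among methods of order two or more, only second-order methods can gain from extra smoothness. For methods using derivatives up to order $q\ge2$, on functions whose first $p$ derivatives are Lipschitz continuous, the dimension-independent complexity is $\Theta(\varepsilon^{-(m+1)/m})$, where $m=\min[p,\max[q,3]]$. The lower bounds allow randomization and use problems of very large dimension.

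**Key Words.** Unconstrained minimization, truncated Newton methods, conjugate gradients, worst-case complexity, tensor methods.

## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in R^n,$$
where $f$ is smooth, bounded below and possibly nonconvex. We denote its gradient by $g$ and its Hessian by $H$, and we call $x$ *$\varepsilon$-stationary* if $\|g(x)\|\le\varepsilon$.

For large $n$, a standard approach is to solve the Newton equation approximately by conjugate gradients (Ref. 1). Grippo, Lampariello, and Lucidi (Ref. 2) found experimentally that much depends on how the resulting direction is used. Unit steps should be accepted as often as possible, and the opposite of the Newton direction can be valuable when $H$ is indefinite. Their test functions are infinitely differentiable. This suggests asking how fast a truncated Newton method can be on such functions, if it may move in both senses along its directions.

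The present theory stops at $\varepsilon^{-3/2}$. When $H$ is Lipschitz continuous, cubic regularization finds an $\varepsilon$-stationary point in $O(\varepsilon^{-3/2})$ iterations (Ref. 3), and this is optimal under that assumption alone (Ref. 4). Several Newton-Krylov methods attain the same exponent (Refs. 5–8). When the $p$th derivative is Lipschitz continuous, the optimal order is $\varepsilon^{-(p+1)/p}$, and it is attained by methods that evaluate this derivative (Refs. 4 and 9).

Less is known when the function has more derivatives than the method uses. For convex functions, Nesterov (Ref. 10) obtained third-order rates from second-order information, by an argument that rests on convexity. For nonconvex functions, Doikov and Grapiglia (Ref. 11) approximate the highest derivative by finite differences. For $p=3$, this gives $O(n^{1/3}\varepsilon^{-4/3})$ second-order evaluations. For gradient methods, Carmon, Duchi, Hinder, and Sidford (Refs. 12 and 13) proved the bound $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ for $p=3$, and a deterministic lower bound of order $\varepsilon^{-8/5}$ for every $p$. To our knowledge, the dimension-independent complexity of methods of order $q$ has not been determined for any $2\le q<p$.

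In this paper, we determine it in all these cases. The exponent of $1/\varepsilon$ is given in Table 1, where the starred entries are those for which we supply the upper bound, the lower bound, or both.

Table 1. Optimal exponent for methods of order $q$, when the first $p$ derivatives are Lipschitz continuous.

| | $p=2$ | $p=3$ | $p=4$ | $p=5$ | $p\ge6$ |
|---|---|---|---|---|---|
| $q=2$ | 3/2 | 4/3\* | 4/3\* | 4/3\* | 4/3\* |
| $q=3$ | 3/2 | 4/3 | 4/3\* | 4/3\* | 4/3\* |
| $q=4$ | 3/2 | 4/3 | 5/4 | 5/4\* | 5/4\* |
| $q=5$ | 3/2 | 4/3 | 5/4 | 6/5 | 6/5\* |

The whole first row is attained by one truncated Newton algorithm. It takes unit steps as long as they do not increase $f$ and the predicted reductions decay geometrically. If the decay fails, the third derivative must be large on the plane of the last two directions. Since a cubic term is odd, a large reduction is then available at one of three explicit points, one of which lies along the opposite Newton direction.

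Several ingredients come from earlier work. The inner iteration combines a cap in the spirit of Ref. 14 with minimal residual smoothing (Ref. 15). Unit steps under a geometrically decreasing bound appear in Ref. 16, and searches in the plane of two successive directions appear in Ref. 17. Trial points on both sides of an iterate are used in Ref. 12 to cancel a cubic term along a direction of negative curvature. Our lower bound uses a chain of hidden coordinates, as in Ref. 4, and conceals it with Gaussian noise, as is done for matrices in Ref. 18.

The algorithm is analyzed in Section 2, and the lower bounds are proved in Section 3. Unless otherwise stated, vectors carry the Euclidean norm and multilinear forms carry the induced norm.

## 2. Truncated Newton Algorithm with Reversed Steps

We make the following assumption. The case $\nu=3$ is that of a Lipschitz continuous Hessian, and the case $\nu=4$ is that of a Lipschitz continuous third derivative.

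**Assumption A.** We have $f(x_0)-\inf f\le\Delta$, and $\|H(x)\|\le B$ whenever $f(x)\le f(x_0)$. Moreover, there are $L>0$ and $\nu\in(2,4]$ such that, for all $x,y\in R^n$,
$$\|H(x)-H(y)\|\le L\|x-y\|^{\nu-2},\qquad\text{if }\nu\le3,$$
$$\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|^{\nu-3},\qquad\text{if }\nu>3.$$

Put $T(x)=\nabla^3f(x)$ if $\nu>3$, and $T(x)=0$ otherwise. Taylor's formula with integral remainder gives the following estimates, in which $T$ may be either $T(x)$ or $T(x+s)$:
$$\big|f(x+s)-f(x)-g(x)^Ts-\tfrac12s^TH(x)s-\tfrac16T[s,s,s]\big|\le L\|s\|^\nu,\tag{1}$$
$$\big\|g(x+s)-g(x)-H(x)s-\tfrac12T[s,s,\cdot]\big\|\le L\|s\|^{\nu-1},\tag{2}$$
$$\big\|H(x+s)-H(x)-T[s,\cdot,\cdot]\big\|\le L\|s\|^{\nu-2}.\tag{3}$$

The direction is computed by conjugate gradients applied to the unmodified equation $Hd=-g$. The iteration ends when the residual falls to $\tau$ or the quantity $-g^Td$ reaches a cap $b$.

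**Truncated Conjugate Gradient Algorithm (TC)**

Data. A symmetric matrix $H$, a vector $g$, $0<\tau<\|g\|$, and $b>0$.

Step 1. Set $p_0=0$, $r_0=s_0=-g$, $w_0=0$, $S_0=\|r_0\|^{-2}$, and $i=0$.

Step 2. Compute $Hs_i$. If $(b-w_i)\,s_i^THs_i\le\|r_i\|^4$, stop with the *capped* direction
$$d=p_i+(b-w_i)s_i/\|r_i\|^2.$$

Step 3. Set $\lambda_i=\|r_i\|^2/s_i^THs_i$ and
$$p_{i+1}=p_i+\lambda_is_i,\qquad r_{i+1}=r_i-\lambda_iHs_i,\qquad w_{i+1}=w_i+\lambda_i\|r_i\|^2.$$
If $r_{i+1}=0$, stop with the *uncapped* direction $d=p_{i+1}$.

Step 4. Set $S_{i+1}=S_i+\|r_{i+1}\|^{-2}$. If $S_{i+1}\ge\tau^{-2}$, stop with the *uncapped* direction
$$d=S_{i+1}^{-1}\sum_{l=0}^{i+1}p_l/\|r_l\|^2.$$
Otherwise, set $s_{i+1}=r_{i+1}+(\|r_{i+1}\|^2/\|r_i\|^2)s_i$ and $i=i+1$, and go to Step 2.

The sum at Step 4 can be accumulated, so that only a fixed number of vectors is stored.

**Lemma 2.1.** Algorithm TC terminates. With $w=-g^Td$, the following assertions hold:

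(a) $0<w\le b$, $\ \tau\|d\|\le w$, and $d^THd\le w$;

(b) if $d$ is capped, then $w=b$; otherwise, $\|g+Hd\|\le\tau$ and $d^THd\ge0$;

(c) at most $1+(\|H\|b)^{1/2}/\tau$ products with $H$ are computed.

**Proof.** If $w_i<b$ and the test at Step 2 fails, then $s_i^THs_i>0$ and $w_{i+1}<b$. Thus, every execution of Step 3 has positive curvature, and the usual conjugate gradient relations hold (Ref. 19). Namely, the residuals $r_l=-g-Hp_l$ are mutually orthogonal, the directions $s_l$ are mutually conjugate, and
$$s_i=\|r_i\|^2\sum_{l=0}^ir_l/\|r_l\|^2.$$
Orthogonality implies termination. Since $S_i<\tau^{-2}$ whenever Step 2 is entered, it also gives
$$-g^Ts_i=\|r_i\|^2,\qquad \tau\|s_i\|=\tau\|r_i\|^2S_i^{1/2}\le\|r_i\|^2.\tag{4}$$

In all cases, the output has the form $d=\sum c_ls_l$, with $c_l\ge0$ and $c_ls_l^THs_l\le\|r_l\|^2$. By (4) and conjugacy,
$$w=\sum c_l\|r_l\|^2\ge\tau\|d\|,\qquad d^THd=\sum c_l^2s_l^THs_l\le w.$$

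If $d$ is capped, then $w=b$ by construction. If $d$ is uncapped, then $w\le w_{i+1}<b$, and all the curvatures in the last sum are positive. The residual is either zero or, by orthogonality, of norm $S_{i+1}^{-1/2}\le\tau$. As $\tau<\|g\|$, we have $d\ne0$, and hence $w>0$. This proves (a) and (b).

For $i\ge1$, the vector $r_i$ differs from $s_i$ by a multiple of $s_{i-1}$. Conjugacy then gives $s_i^THs_i\le r_i^THr_i$, and this is trivial for $i=0$. Hence, $\lambda_i\ge1/\|H\|$. If Step 2 is entered with index $i\ge1$, the Cauchy-Schwarz inequality yields
$$\|H\|\,b>\|H\|\,w_i\ge\sum_{l<i}\|r_l\|^2\ge i^2/S_{i-1}\ge i^2\tau^2,$$
and (c) follows. □

We can now state the minimization algorithm. We write $f_k,g_k,H_k$ for the values at $x_k$. The number $\delta$ is a target for the reduction of $f$, and $j$ counts consecutive unit steps.

**Truncated Newton Algorithm with Reversed Steps (TNR)**

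Data. $x_0$, $\varepsilon>0$, and $\delta_0>0$.

Step 1. Set $k=0$, $j=0$, and $\delta=\delta_0$.

Step 2. If $\|g_k\|\le\varepsilon$, stop. Otherwise, compute $d_k$ by Algorithm TC, with $H=H_k$, $g=g_k$, and
$$\tau=\tau_j=(1-2^{-j-1})\,\varepsilon/2,\qquad b=4^{-j}\delta.$$

Step 3. If $d_k$ is uncapped and $f(x_k+d_k)\le f_k$, set $x_{k+1}=x_k+d_k$, $j=j+1$, $k=k+1$, and go to Step 2.

Step 4. Set $t=64\delta/|g_k^Td_k|$. Let $z$ have the least function value among the following points:

- $x_k+d_k/2$ and $x_k-d_k$, if $d_k$ is capped and $j=0$;
- $x_k-td_k$, if $d_k$ is uncapped;
- $x_k-td_k$ and $x_k+t(d_k\pm d_{k-1})$, if $d_k$ is capped and $j\ge1$.

Step 5. If
$$f(z)\le f_k-2^j\delta/12,\tag{5}$$
set $x_{k+1}=z$. Otherwise, set $x_{k+1}=x_k$ and $\delta=\delta/4$. In both cases, set $j=0$, $k=k+1$, and go to Step 2.

An iteration requires one gradient, products with one Hessian, and at most three function values.

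We note that the tolerance $\tau_j$ increases slightly along a sequence of unit steps. As a consequence, the residual left by one step cannot account for the whole reduction predicted at the next step. Up to a small remainder, the difference must come from the third derivative. The next lemma exploits this fact.

**Lemma 2.2.** Let Assumption A hold, and put
$$\delta^*=(\varepsilon/1280)^{\nu/(\nu-1)}L^{-1/(\nu-1)}.$$
If Step 4 is entered with $\delta\le\delta^*$, then (5) is satisfied.

**Proof.** Write $x,d,g,H,T$ for $x_k,d_k,g_k,H_k,T(x_k)$, and let $w=-g^Td$. Since $\tau_j\ge\varepsilon/4$, Lemma 2.1 gives
$$\|d\|\le4w/\varepsilon,\qquad tw=64\delta,\qquad t\ge4^{j+3}.$$
Define $\rho(a)=L(4a/\varepsilon)^\nu$. The condition $\delta\le\delta^*$ is equivalent to $\rho(320\delta)\le\delta$. As $\nu>2$, it follows that
$$\rho(a)\le a^2/(320^2\delta),\qquad 0\le a\le320\delta.\tag{6}$$

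*Case 1: $d$ is capped and $j=0$.* Here, $w=\delta$. The cubic terms cancel in the following average, and (1) gives
$$\tfrac89f(x+d/2)+\tfrac19f(x-d)-f(x)\le\tfrac13g^Td+\tfrac16d^THd+\rho(\delta)\le-\delta/12.$$

*Case 2: $d$ is uncapped.* Since the unit step was rejected, (1) implies
$$0<f(x+d)-f(x)\le-w/2+\tfrac16T[d,d,d]+\rho(w).$$
By (6), $\rho(w)\le w/4$, so that $\tfrac16T[d,d,d]\ge w/4$. Using (1) again and $t\ge64$, we obtain
$$f(x-td)-f(x)\le(t+t^2/2-t^3/4)w+\rho(64\delta)\le-t^2w+\delta.$$
The right-hand side equals $-(64t-1)\delta$, and (5) follows.

*Case 3: $d$ is capped and $j\ge1$.* Here, $w=b=4^{-j}\delta$ and $t=4^{j+3}$. The preceding direction $u=d_{k-1}$ was uncapped, was computed with the cap $4b$, and satisfies $x=x_{k-1}+u$. Hence, $\|u\|\le16b/\varepsilon$. Moreover, by (6),
$$\bar\rho:=\rho(4b)\le2^{-j-2}b\le b/8.$$

We first bound the curvature along $u$. Put $\kappa=u^TH_{k-1}u\ge0$. From $f_k\le f_{k-1}$ and (1), we have
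$$\tfrac16T[u,u,u]\le4b-\kappa/2+\bar\rho.$$
Therefore, by (3),
$$u^THu\le\kappa+T[u,u,u]+\bar\rho\le24b+7\bar\rho\le25b.\tag{7}$$

Next, apply (2) to the step $u$, and take the inner product with $d$. This gives
$$\tfrac12T[u,u,d]\le g^Td+\|g_{k-1}+H_{k-1}u\|\,\|d\|+\bar\rho\le-b+b\,\tau_{j-1}/\tau_j+\bar\rho.$$
Since $1-\tau_{j-1}/\tau_j\ge2^{-j-1}$, we conclude that
$$T[u,u,d]\le-2^{-j-1}b.\tag{8}$$

Finally, consider the average
$$\bar f=\tfrac14f(x+t(d+u))+\tfrac14f(x+t(d-u))+\tfrac12f(x-td).$$
In its Taylor expansion, the linear terms cancel, and so do the mixed quadratic term and all cubic terms except $T[u,u,d]$. By (1), (7), and (8),
$$\begin{aligned}\bar f-f(x)&\le\tfrac12t^2\big(d^THd+\tfrac12u^THu\big)+\tfrac14t^3T[u,u,d]+\rho(5tb)\\&\le t^2b\,(7-2^{-j-3}t)+\delta\\&\le-t^2b+\delta=-(64t-1)\delta.\end{aligned}$$
As $f(z)\le\bar f$, (5) holds also in this case. □

**Theorem 2.1.** Let Assumption A hold, and put
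$$\underline\delta=\min[\delta_0,\delta^*/4],\qquad \bar\jmath=2+\max[0,\log_4(8B\delta_0/\varepsilon^2)].$$
Then, Algorithm TNR stops at an $\varepsilon$-stationary point. The number $n_I$ of iterations and the number $n_P$ of Hessian-vector products satisfy:

(a) $n_I\le12\Delta/\underline\delta+\bar\jmath\,[1+\log_4(\delta_0/\underline\delta)]$;

(b) $n_P\le n_I+96\,\Delta B^{1/2}\underline\delta^{-1/2}/\varepsilon+16(B\delta_0)^{1/2}/\varepsilon$;

(c) if $\nu=4$, then, as $\varepsilon\to0$,
$$n_I\le C\Delta L^{1/3}\varepsilon^{-4/3}+O(\log^2(1/\varepsilon)),$$
$$n_P\le C\Delta B^{1/2}L^{1/6}\varepsilon^{-5/3}+O(\varepsilon^{-4/3}),$$
where $C$ is an absolute constant and no term depends on $n$.

**Proof.** The sequence $\{f_k\}$ is nonincreasing, so that $\|H_k\|\le B$. By Lemma 2.2, we always have $\delta\ge\underline\delta$.

Divide the iterations into cycles, each ending with an execution of Step 5, except possibly for a last unfinished cycle. Call a cycle successful if it ends with (5) satisfied.

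If $d_k$ is uncapped, then $\|H_kd_k\|\ge\|g_k\|-\tau_j>\varepsilon/2$, and therefore
$$4^{-j}\delta\ge\tau_j\|d_k\|>\varepsilon^2/(8B).$$
All directions of a cycle, except possibly the last, are uncapped. Thus, no cycle has more than $\bar\jmath$ iterations.

A successful cycle with $j+1$ iterations reduces $f$ by at least $2^j\delta/12\ge(j+1)\delta/12$. Hence, the successful cycles contain at most $12\Delta/\underline\delta$ iterations in all. The other cycles use the distinct values $\delta_0,\delta_0/4,\dots$, so that there are at most $1+\log_4(\delta_0/\underline\delta)$ of them. This proves termination and (a).

By Lemma 2.1(c), the number of products in a cycle exceeds the number of its iterations by at most
$$\sum_{j\ge0}4(4^{-j}B\delta)^{1/2}/\varepsilon=8(B\delta)^{1/2}/\varepsilon.$$
Over the successful cycles, we have $\sum\delta\le12\Delta$, whence $\sum\delta^{1/2}\le12\Delta\underline\delta^{-1/2}$. Over the other cycles, we have $\sum\delta^{1/2}\le2\delta_0^{1/2}$. This proves (b). Assertion (c) follows by substituting the value of $\delta^*$. □

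The algorithm does not use $\nu$, $L$, $B$, or $\Delta$. Thus, for every $\nu\in(2,4]$ for which Assumption A holds, we have
$$n_I=O\big(\varepsilon^{-\nu/(\nu-1)}\big),\qquad n_P=O\big(\varepsilon^{-(3\nu-2)/(2\nu-2)}\big).$$
For $\nu=3$, these are the exponents $3/2$ and $7/4$ of Refs. 5 and 6.

## 3. Lower Bounds

Theorem 2.1 raises two questions. The first is whether still more smoothness would make second-order methods faster. The second is whether methods of higher order can also dispense with a derivative. We show that both answers are negative.

Let $\mathcal F_p(\Delta,L)$ be the class of functions, in any number of variables, that satisfy $f(0)-\inf f\le\Delta$ and whose derivatives of orders $1,\dots,p$ are Lipschitz continuous with constant $L$.

A *method of order $q$* generates a sequence of points. Each point is a measurable function of a random seed and of the derivatives of orders $0,\dots,q$ at the preceding points. We denote by $\mathcal N_{p,q}(\varepsilon)$ the least $K$ such that some method of order $q$, on every $f\in\mathcal F_p(\Delta,L)$, produces an $\varepsilon$-stationary point among its first $K$ points with probability at least $1/2$.

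**Theorem 3.1.** Let $q\ge3$ and $p\ge1$. There is $c>0$, depending only on $p$ and $q$, such that, for all $\Delta,L>0$ and all sufficiently small $\varepsilon$,
$$\mathcal N_{p,q}(\varepsilon)\ge c\,\Delta L^{1/q}\varepsilon^{-(q+1)/q}.$$

The functions of Ref. 4 do not give this bound for $p>q$, since their higher derivatives become unbounded under the required rescaling. We use instead couplings that are exact polynomials of degree $q+1$ near the origin. The main difficulty is to keep the function bounded below without creating stationary points that are easy to find.

In the sequel, $C$ denotes constants depending only on $p$ and $q$. Fix an odd function $\chi\in C^\infty(R)$ such that $0\le\chi'\le1$, $\chi(t)=t$ on $[-1,1]$, and $\chi(t)=2$ for $t\ge3$. For a small number $h>0$, put
$$\Phi(t)=\int_0^t\chi^q,\qquad\psi(t)=\min[\chi(t)^q,0],\qquad\gamma=(h/4)^q,\qquad\mu=\gamma/h.$$
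The function $|\Phi|$ is convex, and $\psi$ is nondecreasing.

**Lemma 3.1.** For all sufficiently small $h$, there is a nonnegative function $U\in C^\infty(R^2)$, with $U(0,0)=0$, such that:

(a) its partial derivatives of each positive order are bounded independently of $h$;

(b) $U(t,y)\ge2|\Phi(t)|-Ch^{q+1}$;

(c) wherever $|U_y|\le\gamma/2$, the quantity $D=U_t+\mu t$ satisfies
$$D\le2\psi(t)+\mu t/2,\qquad t\le0,\tag{9}$$
$$D\ge\mu t/2,\qquad t\ge0,\tag{10}$$
$$D\le\tfrac34(h+t/2)^q+3\gamma,\qquad0\le t\le2h.\tag{11}$$

**Proof.** Suppose first that $q$ is odd. Let $3qh\le1$, and define, independently of $y$,
$$U(t,y)=3\int_0^t\chi(v)\,\chi(v-h)^{q-1}\,dv.$$
Assertion (a) is clear. Since $tU_t\ge0$, we have $U\ge0$ and (10). For $t\le0$, we have $U_t\le3\chi(t)^q\le2\chi(t)^q$, which gives (9) and $U\ge2\Phi$.

For $t\ge3qh$, we have $\chi(t-h)\ge(1-1/(3q))\chi(t)$. By Bernoulli's inequality, $U-2\Phi$ is nondecreasing there. On $[0,3qh]$, we have $2\Phi\le Ch^{q+1}$. Thus, (b) holds.

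If $t=ah$ with $0\le a\le2$, then
$$U_t\le3a(a-1)^2h^q\le\tfrac34(1+a/2)^3h^q.$$
Indeed, $3a(a-1)^2\le4/9$ on $[0,1]$, whereas on $[1,2]$ both $a$ and $2(a-1)$ are at most $1+a/2$. This implies (11).

Suppose now that $q$ is even. Put
$$\Lambda(t)=\int_0^t\chi,\qquad\Gamma(y)=\int_0^y\chi^{q-1}.$$
These functions are even, convex and nonnegative. Choose $A\ge q2^{q+1}$ such that
$$A\Lambda(\Lambda(t)/2)\ge2|\Phi(t)|,\qquad t\in R.\tag{12}$$
This is possible because both sides grow linearly at infinity, and near zero they have orders $t^4$ and $|t|^{q+1}$. Then, choose $M\ge1$ with $A2^qM^{1-q}\le3/4$. Let $\beta=Mh\le1/4$, and define
$$U(t,y)=A[\Lambda(\zeta)+\beta\Gamma(y)],\qquad\zeta=\Lambda(t)-\beta y.$$
Again, (a) is clear.

If $\zeta\ge\Lambda(t)/2$, then (b) follows from (12). Otherwise, $y\ge Y:=\Lambda(t)/(2\beta)$, and so
$$U\ge A\beta\,\Gamma(Y)\ge(A\beta/q)\min[Y,Y^q].$$
If $Y\ge1$, the last expression is $A\Lambda(t)/(2q)$, which is at least $2|\Phi(t)|$ because $|\Phi|\le2^{q-1}\Lambda$. If $Y<1$, then $|t|<1$, and the expression equals
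$$(A/(4q))\,|t|^{q+1}\big(|t|/(4\beta)\big)^{q-1}.$$
This is at least $2|\Phi(t)|$ when $|t|\ge4\beta$. When $|t|<4\beta$, we have $2|\Phi(t)|\le Ch^{q+1}$. This proves (b).

As regards (c), we have
$$U_t=A\chi(\zeta)\chi(t),\qquad U_y=A\beta[\chi(y)^{q-1}-\chi(\zeta)].$$
The condition $|U_y|\le\gamma/2$ gives $A|\chi(\zeta)-\chi(y)^{q-1}|\le\mu/2$. We claim that
$$-\mu/2\le A\chi(\zeta)\le A(\Lambda(t)/\beta)^{q-1}+\mu/2.$$
The left inequality is immediate if $y\ge0$, and it follows from $\zeta\ge0$ if $y<0$. The right inequality is immediate if $\zeta\le0$, and it follows from $y<\Lambda(t)/\beta$ if $\zeta>0$.

Since $|\chi(t)|\le|t|$ and $\psi=0$, the left inequality gives (9) and (10). For $0\le t\le2h$, the right inequality gives $U_t\le A2^qM^{1-q}h^q+\gamma$, and hence (11). □

We remark that (12) is impossible for $q=2$. This is the point where the construction breaks down for second-order methods, as it must by Theorem 2.1.

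We now define a random test function. Let $K$ and $N$ be positive integers, put $n=KN$, and divide $\{1,\dots,n\}$ into $K$ blocks of size $N$. Choose an index $J_i$ uniformly in the $i$th block, independently for $i=1,\dots,K$. For $x\in R^n$, put
$$a_0=2h,\qquad a_i=x_{J_i}\quad(1\le i\le K),\qquad a_{K+1}=0,$$
$$V_i(x)=-2\Phi\big((a_{i-1}+a_i)/2\big),\qquad V=\sum_{i=1}^{K+1}V_i.$$

Let $G$ be a tensor of order $q+1$ on $R^n$, independent of the indices. Its entries are independent centered Gaussian variables with variance $\sigma^2=\eta^2/n$. We write $G[x]$ for $G[x,\dots,x]$.

Let $\theta(x)=\theta_0(\|x\|^2/R^2)$, where $\theta_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[3,\infty)$. The test function is
$$F(x,y)=\sum_{l=1}^n\big[U(x_l,y_l)+\tfrac12\mu x_l^2\big]+\theta(x)\big(V(x)+G[x]\big).\tag{13}$$

**Lemma 3.2.** The numbers $R,\eta>0$ can be chosen independently of $N$ so that, with probability at least $0.9$:

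(a) the derivatives of $F$ of orders $2,\dots,p+1$ have norm at most $C$;

(b) $F(0)-\inf F\le CKh^{q+1}$;

(c) if $\|\nabla F(x,y)\|\le\gamma/16$, then $\|x\|<R$ and $x_{J_K}\ge2h$.

**Proof.** Recall that the norm of a symmetric multilinear form is attained at equal arguments, and that $\sum|v_l|^r\le\|v\|^r$ for $r\ge2$. Hence, the sum in (13) and the function $V$ have derivatives of orders $2,\dots,p+1$ bounded by $C$. Moreover,
$$\|\nabla V\|\le CK^{1/2},\qquad|V(x)|\le C(1+K^{1/2}\|x\|),\qquad\|\nabla^r\theta\|\le CR^{-r}\quad(r\le p+1).$$
If $R\ge K^{1/2}$, Leibniz's rule shows that the derivatives of $\theta V$ of orders $2,\dots,p+1$ are bounded by $C$. It also shows that $\|\nabla(\theta V)\|\le C_1K^{1/2}$, with $C_1$ independent of $R$ and $N$. Fix $R\ge K^{1/2}$ such that
$$\mu R/2>C_1K^{1/2}+\gamma/8.\tag{14}$$

With probability at least $0.9$, the Gaussian tensor satisfies $\|G\|\le C\sigma n^{1/2}=C\eta$ (Ref. 20). On this event, the derivatives of $\theta(x)G[x]$ of orders $0,\dots,p+1$ are bounded by $C\eta R^{q+1}$. Choose $\eta$ so that this bound is at most $\min[\gamma/16,h^{q+1}]$. Then, (a) holds.

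By the convexity of $|\Phi|$,
$$\theta V\ge-|\Phi(2h)|-2\sum_{i=1}^K|\Phi(a_i)|.$$
Since $F(0)\le0$ and $U\ge0$, assertion (b) follows from Lemma 3.1(b).

Finally, let $\|\nabla F(x,y)\|\le\gamma/16$. Lemma 3.1(c) applies to every pair $(x_l,y_l)$; denote the corresponding value of $D$ by $D_l$. By (9) and (10), $|D_l|\ge\mu|x_l|/2$. Hence,
$$\mu\|x\|/2\le C_1K^{1/2}+\gamma/8,$$
and (14) gives $\|x\|<R$. Thus, $\theta=1$ near $x$, and, for $i=1,\dots,K$,
$$D_{J_i}\ge\chi\big((a_{i-1}+a_i)/2\big)^q+\chi\big((a_i+a_{i+1})/2\big)^q-\gamma/8.\tag{15}$$

Let $\underline a$ be the least of $a_0,\dots,a_{K+1}$. If $\underline a<0$, apply (9) and (15) at an index where it is attained. We obtain
$$2\psi(\underline a)+\mu\underline a/2\ge2\psi(\underline a)-\gamma/8.$$
Therefore, $\underline a\ge-h/4$ in all cases.

Suppose that $a_{i-1}\ge2h>a_i$ for some $1\le i\le K$, and put $\lambda=h+a_i/2\ge7h/8$. The right-hand side of (15) is at least $\lambda^q-9\gamma/8$. By (9) or (11), the left-hand side is at most $\tfrac34\lambda^q+3\gamma$. Thus, $\lambda^q\le17\gamma$. This is impossible, since $\lambda^q\ge(7/2)^q\gamma>42\gamma$.

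As $a_0=2h$, induction gives $a_K\ge2h$. □

It remains to show that a method of order $q$ discovers the indices no faster than one at a time. The tensor $G$ is needed for this purpose. Without it, the $q$th derivative at one random point would reveal all of them.

**Lemma 3.3.** Let $h,K,R,\eta$ be fixed, and let $N$ be sufficiently large. For any method of order $q$ applied to $F$, with probability at least $0.9$, each of its first $K$ points $(x^k,y^k)$ satisfies
$$\|x^k\|\ge2R\qquad\text{or}\qquad|x^k_{J_K}|<h.$$

**Proof.** We may condition on the seed. Let $e_i$ be the coordinate vector with index $J_i$, and put $e_{K+1}=0$. For $2\le i\le K+1$, define
$$v_i=(e_{i-1}+e_i)/2,\qquad E_i=-\frac{2}{q+1}\,v_i^{\otimes(q+1)},\qquad Z=G+\sum_{i=2}^{K+1}E_i.$$
Then, $V_i(x)=E_i[x]$ whenever $|v_i^Tx|<1$.

Let $P_k$ be the orthogonal projector onto the span of $x^1,\dots,x^k$, and put
$$Q_k=I-(I-P_k)^{\otimes(q+1)},\qquad Q_0=0.$$
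The $Q_k$ are increasing orthogonal projectors on the space of tensors, with respect to the Frobenius norm $\|\cdot\|_F$. Each term of a derivative of $Z[x]$ of order at most $q$ contains $x$ in at least one argument. Hence, $Z[x]$ and $(Q_kZ)[x]$ have the same derivatives of orders $0,\dots,q$ at $x^k$.

Consider an auxiliary run of the method. Its $k$th answer is computed from (13), with $V(x)+G[x]$ replaced by
$$(Q_kZ)[x]+\sum_{i=1}^kV_i(x)-\sum_{i=2}^kE_i[x].$$
Given the points generated so far, this answer depends only on $J_1,\dots,J_k$ and $Q_kZ$. It coincides with the true answer if
$$\|x^k\|\ge2R\qquad\text{or}\qquad|e_i^Tx^k|<h\ \text{ for all }i\ge k.\tag{16}$$
It is therefore enough to prove that, with probability at least $0.9$, the auxiliary run satisfies (16) for all $k\le K$.

In the auxiliary run, define
$$X_k=N\sum_{i=k}^K\|P_ke_i\|^2.$$
We shall find numbers $b_1,\dots,b_K$, independent of $N$ and of the method, such that
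$$\mathsf P(X_k\le b_k\text{ for all }k\le K)\ge0.9.\tag{17}$$
On this event, $|e_i^Tx^k|\le\|x^k\|(b_k/N)^{1/2}$ for $i\ge k$. Thus, (16) follows when $N$ is large.

The point $x^1$ is independent of the indices, so that $\mathsf EX_1\le1$. We take $b_1=10K$.

For $k\ge2$, put
$$W=\sum_{i=k}^{K+1}E_i,\qquad\bar Z=\sum_{i=2}^{k-1}E_i.$$
Let $\mathsf P'$ be the law of the auxiliary run when $Z=G+\bar Z$, instead of $G+\bar Z+W$. Under $\mathsf P'$, the projector $P_k$ is independent of $J_k,\dots,J_K$. Consequently,
$$\mathsf E'X_k\le\mathsf E'\,\mathrm{tr}\,P_k\le K.\tag{18}$$

We now compare the two laws on the indices and the observations $Q_1Z,\dots,Q_{k-1}Z$. These data determine $X_{k-1}$ and $X_k$. Given the indices and the earlier observations, $Q_l$ is determined, and $(Q_l-Q_{l-1})Z$ is Gaussian with covariance $\sigma^2I$ on the range of $Q_l-Q_{l-1}$. Its means under the two laws differ by $(Q_l-Q_{l-1})W$. Multiplying the conditional densities, we obtain the likelihood ratio
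$$\ell_W=\exp\Big(\sigma^{-2}\langle Q_{k-1}W,Z-\bar Z\rangle-\tfrac12\sigma^{-2}\|Q_{k-1}W\|_F^2\Big).$$
The same formula with $2W$ in place of $W$ is also a likelihood ratio. Hence,
$$\mathsf E'\ell_{2W}=1,\qquad\ell_W^2=\ell_{2W}\exp\big(\sigma^{-2}\|Q_{k-1}W\|_F^2\big).\tag{19}$$

For $\|v\|\le1$, we have
$$\|Q_{k-1}v^{\otimes(q+1)}\|_F^2=\|v\|^{2q+2}-\|(I-P_{k-1})v\|^{2q+2}\le(q+1)\|P_{k-1}v\|^2.$$
Since $q\ge3$ and $\sigma^2=\eta^2/(KN)$, it follows that
$$\sigma^{-2}\|Q_{k-1}W\|_F^2\le\sigma^{-2}K\sum_{i=k}^{K+1}\|P_{k-1}v_i\|^2\le K^2X_{k-1}/\eta^2.$$
By the Cauchy-Schwarz inequality, (18), and (19), we obtain
$$\mathsf P(X_{k-1}\le b_{k-1},\ X_k>b_k)\le\big[(K/b_k)\exp(K^2b_{k-1}/\eta^2)\big]^{1/2}.$$
Choose $b_k$ so that the right-hand side is $1/(10K)$. Summing over $k$ gives (17). □

**Proof of Theorem 3.1.** Let $C$ be a constant for which assertions (a) and (b) of Lemma 3.2 hold, and put $f=(L/C)F$. Define $h$ and $K$ by
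$$(L/C)(h/4)^q=16\varepsilon,\qquad K=\lfloor\Delta/(Lh^{q+1})\rfloor.$$
For small $\varepsilon$, Lemma 3.1 applies, and $K\ge c\Delta L^{1/q}\varepsilon^{-(q+1)/q}$.

Fix any method of order $q$. By Lemmas 3.2 and 3.3, with probability at least $0.8$, the function $f$ belongs to $\mathcal F_p(\Delta,L)$ and none of the first $K$ points is $\varepsilon$-stationary. By averaging, there is a fixed function in the class on which the method fails with probability at least $0.8$. □

To complete Table 1, we need two known results.

(R1) If the $m$th derivative of $f$ is Lipschitz continuous, a deterministic method of order $m$ finds an $\varepsilon$-stationary point with $O(\varepsilon^{-(m+1)/m})$ evaluations. The constant depends only on $m$, the Lipschitz constant, and $f(0)-\inf f$ (Ref. 9).

(R2) There are constants $l_1,l_2,\dots$ with the following property. For every $K$ and every randomized method of any order, there is a function $\hat f$ with $\hat f(0)-\inf\hat f\le12K$, whose $r$th derivative is $l_r$-Lipschitz continuous for every $r\ge1$, and such that $\|\nabla\hat f\|>1/2$ at the first $K$ points with probability greater than $1/2$ (Ref. 4).

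**Theorem 3.2.** Let $q\ge2$, $p\ge1$, and $\Delta,L>0$ be fixed, and put $m=\min[p,\max[q,3]]$. Then, as $\varepsilon\to0$,
$$\mathcal N_{p,q}(\varepsilon)=\Theta\big(\varepsilon^{-(m+1)/m}\big).$$
The upper bound is attained by a deterministic method. If $q\in\{2,3\}$ and $p\ge2$, it is attained by Algorithm TNR.

**Proof.** If $m\le q$, the upper bound follows from (R1). If $m\in\{2,3\}$, it follows from Theorem 2.1 with $x_0=0$, $\nu=m+1$, and $B=L$, since Algorithm TNR visits at most $3n_I+1$ points. These two cases cover all possibilities.

If $m=\max[q,3]$, every method of order $q$ is a method of order $m$, and the lower bound follows from Theorem 3.1. Otherwise, $m=p$. In this case, apply (R2) to functions of the form $\alpha h^{p+1}\hat f(x/h)$, where
$$\alpha=L/\max_{r\le p}l_r,\qquad\alpha h^p=2\varepsilon,\qquad K=\lfloor\Delta/(12\alpha h^{p+1})\rfloor.$$
For $h\le1$, these functions belong to $\mathcal F_p(\Delta,L)$, and $K$ has order $\varepsilon^{-(p+1)/p}$. □

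## 4. Conclusions

For the dimension-independent worst-case cost of finding an $\varepsilon$-stationary point, the following conclusions can be drawn.

(i) The exponent $3/2$ is not a limitation of second-order information. If the Hessian is bounded and the third derivative is Lipschitz continuous, a truncated Newton method attains the exponent $4/3$, with the storage of a conjugate gradient method. Evaluating third derivatives does not improve the exponent on any of the classes $\mathcal F_p(\Delta,L)$.

(ii) The opposite Newton direction, used in Ref. 2 to restore descent, is useful even when the Newton direction is already a descent direction. Together with the previous step, it turns a failure of the quadratic model into a large reduction of $f$.

(iii) Among the orders $q\ge2$, this gain occurs only once. Further smoothness does not help second-order methods, and no amount of smoothness improves the exponent $(q+1)/q$ for $q\ge3$.

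Some limitations must be noted. Algorithm TNR has been analyzed in exact arithmetic, its constants have not been optimized, and no numerical experiments are reported. The points that it finds need not satisfy second-order conditions. The dimension required in Lemma 3.3 grows extremely fast with $1/\varepsilon$, so that better bounds remain possible for moderate $n$, as in Ref. 11. Finally, gradient methods ($q=1$) are not covered by Theorem 3.2.
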